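# Sharp Thresholds for the Independence of Layers in SGD-Trained Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field theory describes a wide neural network through the laws of its neurons, but it says little about the joint law of the trained weights. Luo, Wang and Fung proposed that the hidden layers of a three layer network remain independent under stochastic gradient descent (SGD). We determine how far such independence extends, in total variation, for networks of every depth with an odd activation such as tanh, Gaussian initialization and feature learning scaling. After any fixed number of generic SGD steps, an arbitrary set of hidden weights is indistinguishable from independent noise if and only if an explicit count of edges and paths tends to zero. In a network of width $N$, any $o(N^2)$ hidden weights read on their own at finite precision look untrained. The layers of a sub-network of width $k$ are independent exactly when $k=o(N^{1/2})$, $k=o(N^{2/3})$ or $k=o(N)$, according to which input and output weights are included. For clipped SGD at finite precision, independence below all three thresholds holds uniformly in the number of steps, over any bounded training time.

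## 1 Introduction

Mei, Montanari and Nguyen [14] showed that SGD on a wide two-layer network follows a nonlinear PDE for the law of one neuron. With more layers, one must also understand how different layers depend on each other. Luo, Wang and Fung [13] base their three layer theory on a product formula for the two hidden layers. They support it with Hoeffding tests and with an argument for Sibuya's condition. That condition concerns joint tails and does not imply that a law is a product. This leaves open which collections of trained weights really are independent.

The known limit theorems do not settle this question. When every layer is averaged with a factor $1/N$ and initialized i.i.d., the middle layers do decouple, but their neurons become alike [3, 15]. The maximal update scaling of Yang and Hu [20] avoids this collapse. Its limit describes activations [7, 20], whose law factorizes over layers, and the available couplings control activations in normalized norms [2, 9]. For the weights themselves, spectra suggest that much of a trained matrix stays random [12, 19], while the rainbow model describes a strong dependence between whole layers [10]. To our knowledge, the scale at which this dependence appears has not been identified.

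We find this scale in the maximal update setting. Theorem 3.1 gives a necessary and sufficient condition for an arbitrary set of weights. For a sub-network with $k$ of the $N$ neurons in each layer, it reads as follows.

| Weights that are read | Independent exactly when |
|---|---|
| Two hidden layers: the middle matrix, against the input and output weights | $k=o(N^{1/2})$ |
| Any depth: the incoming weights of all hidden layers | $k=o(N^{2/3})$ |
| Three or more hidden layers: the hidden-to-hidden matrices | $k=o(N)$ |

The last two thresholds are not explained by small movement. Each hidden weight moves by about $N^{-1/2}$ initial standard deviations, so a block with $k\gg N^{1/2}$ travels a diverging Euclidean distance. Its law is nevertheless asymptotically unchanged.

The proofs use Gaussian conditioning [4, 6], the limit theorem of [20], and the second moment method for spiked matrices [16]. Here the spikes depend on the noise, and we control them through the sign symmetry of individual neurons. The question parallels increasing propagation of chaos for particle systems [5, 11], and the form of the answer recalls information percolation [1, 17].

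Section 2 sets up the model. Section 3 contains the theorems and their proofs. Section 4 discusses consequences and limitations.

## 2 Neural networks and SGD

Consider $L\ge2$ hidden layers of width $N$, so that a three layer network has $L=2$. The parameter $\theta$ consists of the *outer weights* $U\in\mathbb R^{N\times d}$ and $a\in\mathbb R^N$, and the *hidden weights* $G_2,\dots,G_L\in\mathbb R^{N\times N}$. The forward and backward passes are

$$z_1=Ux,\qquad h_\ell=\sigma(z_\ell),\qquad z_\ell=N^{-1/2}G_\ell h_{\ell-1},\qquad \hat y=N^{-1}a\cdot h_L,$$

$$g_L=a,\qquad \delta_\ell=\sigma'(z_\ell)\circ g_\ell,\qquad g_{\ell-1}=N^{-1/2}G_\ell^\top\delta_\ell .$$

The factor $N^{-1/2}$, which is absent from [13], is the usual fan-in scaling. Write $u(j)$ for row $j$ of $U$.

We run $K$ steps of SGD with squared loss on examples $(x_t,y_t)$, $0\le t<K$. The examples are treated as fixed, so for a random sample all results hold conditionally on it. With step sizes $s_{\ell,t}$ and $r_{\ell,t}=2s_{\ell,t}(y_t-\hat y_t)$, the updates are

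$$\begin{aligned}
U_{t+1}&=U_t+r_{1,t}\,\delta_{1,t}x_t^\top,\\
G_{\ell,t+1}&=G_{\ell,t}+N^{-1/2}r_{\ell,t}\,\delta_{\ell,t}h_{\ell-1,t}^\top,\\
a_{t+1}&=a_t+r_{L+1,t}\,h_{L,t}.
\end{aligned}\tag{1}$$

**Assumption 1.** The activation $\sigma$ is odd and $C^2$, with $\sigma'>0$ and with $\sigma,\sigma',\sigma''$ bounded. The initial weights are independent. Those of $U$ and $G_\ell$ are standard Gaussian, and those of $a$ are uniform on $[-1,1]$.

Two kinds of symmetry preserve the initial law and commute with (1). A *relabelling* permutes the neurons of a layer. A *flip* reverses the signs of all weights entering or leaving one neuron. It reverses $z,h,g,\delta$ at that neuron and leaves them unchanged at all others.

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\gamma$ is a standard Gaussian measure. The constants $c,C>0$ do not depend on $N$ or on which weights are read.

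## 3 Theoretical Work

### 3.1 Theoretical Framework

#### 3.1.1 Joint Distribution

Regard hidden neurons as vertices and hidden weights as edges. Choose in advance a set $S$ of edges and a set $A$ of neurons in layers $1$ and $L$. We call the members of $A$ *anchors*.

After training, we read the hidden weights on $S$ and the outer weights $u(j)$ or $a(i)$ of the anchors. Each scalar is read with an independent $\mathcal N(0,\tau^2)$ error, where $\tau\ge0$ is fixed and $\tau=0$ means exact reading. Call the hidden readings $Y=(Y_e)_{e\in S}$ and the outer readings $O$. Define

$$\operatorname{dist}(S,A)=\mathrm{TV}\Big(\operatorname{law}(O,Y),\ \operatorname{law}(O)\otimes\mathcal N(0,1+\tau^2)^{\otimes S}\Big).$$

This distance is zero before training. Let $e(A)$ be the number of edges of $S$ joining two anchors, and let $\deg_A(v)$ be the number of anchors joined to $v$ by an edge of $S$. Our criterion is

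$$D(S,A)=\frac{e(A)}N+\frac1{N^2}\sum_v\deg_A(v)^2+\frac{|S|}{N^2}.\tag{2}$$

#### 3.1.2 Marginal Distribution of a Layer

Fix $K$, the examples and the step sizes. SGD uses $G_{\ell,0}$ only through the products

$$p_{\ell,t}=N^{-1/2}G_{\ell,0}h_{\ell-1,t},\qquad q_{\ell-1,t}=N^{-1/2}G_{\ell,0}^\top\delta_{\ell,t}.$$

The *type* $\xi_v$ of a neuron $v$ lists the coordinates at $v$ of $z,h,g,\delta,p,q$ at all steps. In layers $1$ and $L$ it also lists the outer weights of $v$ at times $0,\dots,K$.

We use the Master Theorem of Yang and Hu [20] in the following form. Each $\hat y_t$ converges almost surely to a constant. In each layer, the average over neurons of any pseudo-Lipschitz function of $\xi_v$, in particular any polynomial, converges almost surely to its expectation under a limiting type. The limiting variables obey the equations of Section 2, with averages replaced by expectations and with

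$$\begin{aligned}
p_{\ell,t}&=\zeta_{\ell,t}+\sum_{t'<t}\mathbb E\Big[\frac{\partial h_{\ell-1,t}}{\partial\eta_{\ell-1,t'}}\Big]\delta_{\ell,t'},\\
q_{\ell-1,t}&=\eta_{\ell-1,t}+\sum_{t'\le t}\mathbb E\Big[\frac{\partial\delta_{\ell,t}}{\partial\zeta_{\ell,t'}}\Big]h_{\ell-1,t'}.
\end{aligned}\tag{3}$$

The families $(\zeta_{\ell,t})_t$ and $(\eta_{\ell-1,t})_t$ are centered Gaussian. They are independent of each other and of the initial outer weights. Their covariances are the Gram matrices of $(h_{\ell-1,t})_t$ and $(\delta_{\ell,t})_t$, respectively. We keep the same letters for limiting variables, and reserve $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for their $L^2$ inner product and norm.

**Assumption 2.** The number $K\ge1$, the examples and the positive step sizes do not depend on $N$. Also $x_0\ne0$, $x_{t-1}\cdot x_t\ne0$, and $y_t\ne\lim_N\hat y_t$ for all $t$.

For an i.i.d. sample, the last three conditions hold almost surely if $x$ has a density and the law of $y$ given $x$ has no atoms.

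**Lemma 1.** *Under Assumptions 1 and 2, each limiting family $(h_{\ell,t})_{t<K}$ and $(\delta_{\ell,t})_{t<K}$ is linearly independent.*

*Proof.* We use induction in the order of computation. It suffices to show that each new $h$ or $\delta$ is not a function of the variables that determine the earlier members of its family.

First, $h_{1,0}\ne0$. For $t\ge1$,
$$z_{1,t}=u_{t-1}\cdot x_t+r_{1,t-1}(x_{t-1}\cdot x_t)\,\delta_{1,t-1}.$$
The coefficient of $\delta_{1,t-1}$ is nonzero. By induction, $\delta_{1,t-1}$ is not a function of the variables preceding $\eta_{1,t-1}$. Since $\sigma$ is injective, neither is $h_{1,t}$.

For $\ell\ge2$, linear independence in layer $\ell-1$ gives $\zeta_{\ell,t}$ positive conditional variance. Hence $z_{\ell,t}$ is a nondegenerate Gaussian given the earlier variables, which settles $h_{\ell,t}$.

The same fact settles $\delta_{L,t}=\sigma'(z_{L,t})a_t$. Indeed, $\sigma'$ is not constant, and $a_t$ is not almost surely zero. For $t\ge1$ the latter follows from $a_t=a_{t-1}+r_{L+1,t-1}h_{L,t-1}$.

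Finally, for $\ell<L$, linear independence in layer $\ell+1$ makes $g_{\ell,t}$ conditionally nondegenerate. Since $\sigma'>0$, this settles $\delta_{\ell,t}$. ∎

#### 3.1.3 Revisiting the Joint Distribution

Return to finite $N$. Let $\mathcal F$ be generated by all the types, and put $w_v=1+|\xi_v|^2$. Let $P_\ell$ and $Q_\ell$ be the orthogonal projections of $\mathbb R^N$ onto the spans of $(\delta_{\ell,t})_t$ and $(h_{\ell-1,t})_t$.

Let $\Omega$ be the event on which the inverses of the normalized Gram matrices of these families, the numbers $r_{\ell,t}$, and $N^{-1}\sum_vw_v^8$ are all bounded by a large constant. This event is invariant under the symmetries. Lemma 1 and the Master Theorem give $\mathbb P(\Omega)\to1$, and relabelling gives

$$\mathbb E[1_\Omega w_v^8]\le C\quad\text{for every }v.\tag{4}$$

**Lemma 2.** *Given $\mathcal F$, the matrices $G_{\ell,K}$ are independent and Gaussian, with means $M_\ell$ and covariances*

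$$\operatorname{Cov}\big(G_{\ell,K}(i,j),G_{\ell,K}(i',j')\mid\mathcal F\big)=\big(1_{i=i'}-P_\ell(i,i')\big)\big(1_{j=j'}-Q_\ell(j,j')\big).\tag{5}$$

*On $\Omega$, the entries of $\sqrt NM_\ell$, $NP_\ell$ and $NQ_\ell$ are bilinear forms in the types of the two neurons involved. Their coefficients are bounded, are invariant under the symmetries, and converge in probability to constants. In particular, on $\Omega$,*

$$\sqrt N|M_\ell(v,v')|,\quad N|P_\ell(v,v')|,\quad N|Q_\ell(v,v')|\ \le\ C\sqrt{w_vw_{v'}}.\tag{6}$$

*Proof.* This is the conditioning argument of [4, 6]. Reveal $U_0,a_0$, and then the products $p,q$ in order. Each product is a linear measurement of one Gaussian matrix, with coefficients determined by what has already been revealed. By induction, the components orthogonal to all measurements remain independent standard Gaussians. These components are $(I-P_\ell)G_{\ell,0}(I-Q_\ell)$. This proves (5), with

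$$M_\ell=G_{\ell,0}Q_\ell+P_\ell G_{\ell,0}-P_\ell G_{\ell,0}Q_\ell+N^{-1/2}\sum_tr_{\ell,t}\delta_{\ell,t}h_{\ell-1,t}^\top.\tag{7}$$

If $H$ has columns $h_{\ell-1,t}$, then $Q_\ell=H(H^\top H)^{-1}H^\top$, and $G_{\ell,0}H$ has columns $\sqrt Np_{\ell,t}$. Analogous formulas hold for $P_\ell$. Substitution gives the bilinear forms. Their coefficients are polynomials in the $r_{\ell,t}$, in normalized inner products, and in entries of inverse Gram matrices. ∎

The limits of these bilinear forms are kernels of finite rank operators on the $L^2$ spaces of the limiting types. We call the operators $\mu_\ell$, $\bar P_\ell$ and $\bar Q_\ell$. The last two are the projections onto the limiting spans.

#### 3.1.4 Tests for Independence of Marginals

Put $\psi=u_K\cdot x_{K-1}$ in layer $1$ and $\phi=a_K$ in layer $L$. We use five kinds of pattern, each with an associated constant.

0. For $L=2$, an edge between two anchors: $\kappa_0=\langle\phi,\mu_2\psi\rangle$.
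1. A path of two edges whose ends are anchors in layer $1$: $\kappa_1=\|\mu_2\psi\|^2-\|\bar Q_2\psi\|^2$.
2. A path of two edges whose ends are anchors in layer $L$: $\kappa_2=\|\mu_L^*\phi\|^2-\|\bar P_L\phi\|^2$.
3. A 4-cycle inside $G_\ell$:
$$\kappa_{3,\ell}=\operatorname{tr}\big[(\mu_\ell\mu_\ell^*)^2\big]-2\operatorname{tr}(\bar P_\ell\mu_\ell\mu_\ell^*)-2\operatorname{tr}(\bar Q_\ell\mu_\ell^*\mu_\ell)+2K.$$
4. For $2\le\ell<L$, a 4-cycle with two vertices in layer $\ell$ and one in each adjacent layer:
$$\kappa_{4,\ell}=\operatorname{tr}\big[(\mu_\ell\mu_\ell^*-\bar P_\ell)(\mu_{\ell+1}^*\mu_{\ell+1}-\bar Q_{\ell+1})\big].$$

We call the run *generic* if all these constants are nonzero.

For a copy $H$ of a pattern, let $Y_H$ be the product of the readings on its edges. For patterns 0–2, multiply also by the readings of $\psi$ or $\phi$ at its two ends.

**Lemma 3.** *Assume Assumptions 1 and 2. Let $\mathcal H$ be a family of copies of one pattern with $n$ edges and constant $\kappa\ne0$. Let $\chi_H$ be centered random signs, independent of the network and the readings, with $\chi_H$ and $\chi_{H'}$ independent whenever $H,H'$ share no vertex. Put*

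$$T=\frac{N^{n/2}}{|\mathcal H|}\sum_{H\in\mathcal H}Y_H,\qquad T'=\frac{N^{n/2}}{|\mathcal H|}\sum_{H\in\mathcal H}\chi_HY_H.$$

*If $|\mathcal H|\ge cN^n$, then $\liminf\mathrm{TV}(T,T')>0$. If $|\mathcal H|/N^n\to\infty$, then $T\to\kappa$ in probability.*

*Proof.* Condition on $\mathcal F$ and apply Wick's formula. It sums over partial pairings of the edges, with a covariance for each pair and a mean for each unpaired edge.

By (5), two distinct edges in the same column contribute $-P_\ell(i,i')$ to leading order, and two in the same row contribute $-Q_\ell(j,j')$. Other pairs in one matrix contribute order $N^{-2}$. Pairs in different matrices contribute zero.

Thus, on $\Omega$, the quantity $N^{n/2}\mathbb E[Y_H\mid\mathcal F]$ is a polynomial in the types of the vertices of $H$, with bounded convergent coefficients. By relabelling, we may average it over all placements of $H$ before taking expectations. This average is bounded on $\Omega$ and converges to the expectation over independent limiting types. Listing the surviving pairings gives the constants above. For example, pattern 3 has the empty pairing, four single pairs and two full pairings. The same argument applies to two vertex-disjoint copies $H,H'$. Hence

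$$N^{n/2}\mathbb E[Y_H1_\Omega]\to\kappa,\qquad N^n\mathbb E[Y_HY_{H'}1_\Omega]\to\kappa^2.$$

Now suppose that $H,H'$ share a vertex and exactly $j$ edges. Then $2(n-j)$ edges occur only once. In Wick's formula each is unpaired or paired with a different edge, so (4) and (6) give
$$|\mathbb E[Y_HY_{H'}1_\Omega]|\le CN^{-(n-j)}.$$
For a given $H$ there are at most $CN^{n-j}$ such $H'$. This is clear for $j=n$. For $j<n$, the copies share at least $j+1$ of their at most $n+1$ vertices.

It follows that $\mathbb E[T1_\Omega]\to\kappa$, that $\mathbb E[T'1_\Omega]=0$, and that

$$\mathbb E[(T-\kappa)^21_\Omega]+\mathbb E[(T')^21_\Omega]\le CN^n/|\mathcal H|+o(1).$$

This proves the second claim. For the first, a maximal coupling gives
$$|\mathbb EX-\mathbb EX'|\le\mathrm{TV}(X,X')^{1/2}\big(\|X\|_{L^2}+\|X'\|_{L^2}\big).$$
Apply this to $T1_\Omega$ and $T'1_\Omega$, and use $\mathbb P(\Omega)\to1$. ∎

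### 3.2 Convergence Properties

We begin by showing that generic runs are typical. The last label and the last step sizes enter the constants only through $r=(r_{\ell,K-1})_{\ell\le L+1}$.

**Proposition 3.1.** *Under Assumptions 1 and 2, each constant $\kappa$ is a polynomial in $r$.*

*(a) None of these polynomials is zero. So the run is generic for Lebesgue-almost every choice of the last step sizes $(s_{\ell,K-1})_\ell$.*

*(b) Suppose that no two inputs are collinear and that all layers use the same steps $s_t$. There is $s_*>0$, depending on the examples but not on $y_{K-1}$, such that if all $s_t\le s_*$, then the run is generic for all but finitely many values of $y_{K-1}$.*

*Proof.* Drop the time index $K-1$, and write $(f\otimes f')v=f\langle f',v\rangle$. By (1) and (7),

$$\mu_\ell=\tilde\mu_\ell+r_\ell\,\delta_\ell\otimes h_{\ell-1},\qquad\psi=z_1+r_1|x|^2\delta_1,\qquad\phi=g_L+r_{L+1}h_L.$$

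Here $\tilde\mu_\ell$ does not depend on $r$, and $\tilde\mu_\ell h_{\ell-1}=z_\ell$ and $\tilde\mu_\ell^*\delta_\ell=g_{\ell-1}$. Since $\sigma$ is odd and $\sigma'>0$, Lemma 1 gives $\langle h_\ell,z_\ell\rangle>0$ and $\langle\delta_\ell,g_\ell\rangle>0$.

(a) Set $r_1=r_{L+1}=0$. The leading coefficients of $\kappa_0,\kappa_1,\kappa_2,\kappa_{3,\ell}$ are then

$$\langle\delta_2,g_2\rangle\langle h_1,z_1\rangle,\qquad\|\delta_2\|^2\langle h_1,z_1\rangle^2,\qquad\|h_{L-1}\|^2\langle\delta_L,g_L\rangle^2,\qquad\|\delta_\ell\|^4\|h_{\ell-1}\|^4.$$

All are positive. With unindexed variables in layer $\ell$, the two factors in $\kappa_{4,\ell}$ are

$$\begin{aligned}
&(\tilde\mu_\ell\tilde\mu_\ell^*-\bar P_\ell)+r_\ell(\delta\otimes z+z\otimes\delta)+r_\ell^2\|h_{\ell-1}\|^2\,\delta\otimes\delta,\\
&(\tilde\mu_{\ell+1}^*\tilde\mu_{\ell+1}-\bar Q_{\ell+1})+r_{\ell+1}(h\otimes g+g\otimes h)+r_{\ell+1}^2\|\delta_{\ell+1}\|^2\,h\otimes h.
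\end{aligned}\tag{8}$$

If $\langle\delta,h\rangle\ne0$, the coefficient of $r_\ell^2r_{\ell+1}^2$ is positive. Otherwise the coefficient of $r_\ell r_{\ell+1}$ is $2\langle\delta,g\rangle\langle z,h\rangle>0$.

(b) We show that no polynomial vanishes identically when all $r_\ell$ equal one number $r$. First set the earlier steps to zero. The sums in (3) then vanish, and in each layer the $g$'s are centered and independent of the $z$'s. So every $z$ and $h$ is orthogonal to every $g$ and $\delta$.

Lemma 1 remains true in this case. A relation $\sum_tc_t\sigma(u\cdot x_t)=0$ gives $\sum_tc_t\operatorname{sign}(u\cdot x_t)=0$ on scaling $u$ to infinity. Crossing the hyperplane $x_t^\perp$ then gives $c_t=0$. The rest of the induction is unchanged.

The coefficients of the polynomials are built from Gaussian integrals of continuous functions of polynomial growth, and from inverse Gram matrices. They are therefore continuous in the earlier steps near zero. So it suffices to treat zero earlier steps.

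Then $\tilde\mu_\ell=\mathsf F_\ell+\mathsf B_\ell^*$. Here $\mathsf F_\ell:h_{\ell-1,t}\mapsto z_{\ell,t}$ and $\mathsf B_\ell:\delta_{\ell,t}\mapsto g_{\ell-1,t}$ are isometries on the respective spans, extended by zero. Put $\nu_\ell=\mathbb E\sigma'(z_\ell)>0$. Gaussian integration by parts gives $\mathsf F_\ell^*h_\ell=\nu_\ell h_{\ell-1}$, and independence gives $\mathsf B_\ell^*\delta_{\ell-1}=\nu_{\ell-1}\delta_\ell$. Hence

$$\mu_2\psi=\mathsf F_2z_1+r\beta\delta_2,\qquad\mu_L^*\phi=\mathsf B_Lg_L+r\beta'h_{L-1},$$

where $\beta=\langle h_1,z_1\rangle+|x|^2\nu_1>0$ and $\beta'=\langle\delta_L,g_L\rangle+\nu_L>0$. Therefore

$$\kappa_0=r\big(\beta\langle\delta_2,g_2\rangle+\nu_2\langle h_1,z_1\rangle\big),\qquad\kappa_1=r^2\beta^2\|\delta_2\|^2,\qquad\kappa_2=r^2(\beta')^2\|h_{L-1}\|^2.$$

The coefficient of $r^4$ in $\kappa_{3,\ell}$ is positive as before. Since $\bar P_\ell h_\ell=\bar Q_{\ell+1}\delta_\ell=0$, formula (8) shows that the coefficient of $r^2$ in $\kappa_{4,\ell}$ is at least $2\langle\delta,g\rangle\langle z,h\rangle>0$. ∎

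We can now state the main result. The sets $S$ and $A$ may depend on $N$ arbitrarily.

**Theorem 3.1.** *Assume Assumptions 1 and 2.*

*(a) Suppose that $\tau>0$, or that $\tau=0$ and the maximum degree of $S$ is $o(N)$. Then*
$$\operatorname{dist}(S,A)\le C\sqrt{D(S,A)}+o(1).$$

*(b) Suppose that the run is generic, and let $\tau\ge0$. If $\operatorname{dist}(S,A)\to0$, then $D(S,A)\to0$. If $D(S,A)\to\infty$, then $\operatorname{dist}(S,A)\to1$.*

*Proof.* (a) We may read $O$ exactly, since adding noise can only decrease the distance. Divide $Y$ by $\sqrt{1+\tau^2}$. By Lemma 2, its conditional law given $\mathcal F$ is $\mathcal N(m,I-\Lambda)$, where $m$ is $M/\sqrt{1+\tau^2}$ restricted to $S$, and

$$0\preceq\Lambda\preceq\frac{I}{1+\tau^2},\qquad\Lambda\preceq\bar\Lambda:=\Big[\bigoplus_\ell(P_\ell\otimes I+I\otimes Q_\ell)\Big]_{S\times S}.$$

The restriction of $P_\ell\otimes I$ is block diagonal over columns. The block of column $j$ has norm at most its trace. By (6) and Cauchy–Schwarz, that trace is at most $C\sqrt{\deg(j)/N}$ on $\Omega$. The same holds for rows. Under either hypothesis, therefore, $\Lambda\preceq\rho I$ on $\Omega$ for a fixed $\rho<1$ and all large $N$.

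The next lemma compares two such conditional laws.

**Lemma 4.** *Let $f,f'$ be the densities of $\mathcal N(m,I-\Lambda)$ and $\mathcal N(m',I-\Lambda')$ with respect to $\gamma$, where $0\preceq\Lambda,\Lambda'\preceq\rho I$. With $c_\rho=1/(2-2\rho^2)$,*
$$\int ff'\,d\gamma\le\exp\big(m\cdot m'+c_\rho\operatorname{tr}(\Lambda\Lambda')\big).$$

*Proof.* Let $Z,Z'$ be independent standard Gaussian vectors. Put $b=m+\mathrm i\Lambda^{1/2}Z$ and $b'=m'+\mathrm i\Lambda'^{1/2}Z'$, and extend the dot product bilinearly. Comparing Laplace transforms gives $f(y)=\mathbb E\exp(y\cdot b-b\cdot b/2)$. All integrals converge absolutely because $\rho<1$. Thus $\int ff'\,d\gamma=\mathbb Ee^{b\cdot b'}$. Taking the modulus inside the expectation bounds this by

$$e^{m\cdot m'}\,\mathbb E\exp\big(-Z^\top\Lambda^{1/2}\Lambda'^{1/2}Z'\big)=e^{m\cdot m'}\det\big(I-\Lambda^{1/2}\Lambda'\Lambda^{1/2}\big)^{-1/2}.$$

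Now use $-\tfrac12\log(1-x)\le c_\rho x$ on $[0,\rho^2]$. ∎

We next truncate the types. Let $J$ be the adjacency matrix of $S$ divided by $N$. Define

$$W(v,v')=(J+J^2)(v,v')\,w_vw_{v'},$$

$$\Phi=\frac1{N^2}\sum_{\{v,v'\}\in S}(w_v+w_{v'})^2+1_A^\top W1_A+|W1_A|^2+|W|^2.$$

This is a polynomial of degree at most four in the $w_v$, with nonnegative coefficients. By (4) and Hölder's inequality, $\mathbb E[1_\Omega\Phi]$ is at most $C$ times its value at $w\equiv1$. We have $\|J\|_{\rm op}\le2$ and

$$1_A^\top J1_A=\frac{2e(A)}N,\qquad|J1_A|^2=\frac{\sum_v\deg_A(v)^2}{N^2},\qquad|J|^2=\frac{2|S|}{N^2}.$$

Hence $\mathbb E[1_\Omega\Phi]\le CD$. For a small constant $c_1$, let $\mathcal E=\Omega\cap\{\Phi\le c_1\}$. This event is invariant under flips, and $\mathbb P(\mathcal E^c)\le CD+o(1)$.

Let $f$ be the conditional density of $Y$ given $\mathcal F$. Take a second run, marked by primes, that is a conditionally independent copy of the first given $O$. Cauchy–Schwarz gives

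$$\begin{aligned}
\operatorname{dist}(S,A)&\le\mathbb P(\mathcal E^c)+\tfrac12\mathbb E\int\big|\mathbb E[1_{\mathcal E}(f-1)\mid O]\big|\,d\gamma\\
&\le\mathbb P(\mathcal E^c)+\tfrac12\Big(\mathbb E\Big[1_{\mathcal E}1_{\mathcal E'}\Big(\int ff'\,d\gamma-1\Big)\Big]\Big)^{1/2}.
\end{aligned}\tag{9}$$

Flipping a neuron outside $A$ leaves $O$ unchanged. We may therefore flip the second run by independent uniform signs $\varepsilon_v$, $v\notin A$, without changing (9). Set $\varepsilon_v=1$ on $A$.

The flips multiply $m'_{\{v,v'\}}$ by $\varepsilon_v\varepsilon_{v'}$. An off-diagonal entry of $\bar\Lambda'$ vanishes unless its two edges share an endpoint. In that case it is multiplied by $\varepsilon_v\varepsilon_{v'}$, where $v,v'$ are the other two endpoints. The number of common neighbours of $v$ and $v'$ is $N^2J^2(v,v')$.

Since $\operatorname{tr}(\Lambda\Lambda')\le\operatorname{tr}(\bar\Lambda\bar\Lambda')$, Lemma 4 and (6) now give

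$$\int ff'\,d\gamma\le\exp\big(b_0+\varepsilon^\top B\varepsilon\big).$$

Here $b_0=c_\rho\sum_e\bar\Lambda_{ee}\bar\Lambda'_{ee}\le C(\Phi+\Phi')$. The matrix $B$ is symmetric, has zero diagonal, does not depend on $\varepsilon$, and satisfies $|B(v,v')|\le C(W+W')(v,v')$.

Split $\varepsilon^\top B\varepsilon$ into its constant, linear and quadratic parts in the free signs. For a zero-diagonal matrix $B_0$ with $\|B_0\|_{\rm op}\le c$, independent uniform signs satisfy
$$\mathbb E\exp(\varepsilon^\top B_0\varepsilon)\le\exp(C|B_0|^2);$$
see the proof of [18, Theorem 1.1]. This applies on $\mathcal E\cap\mathcal E'$ when $c_1$ is small. Separate the linear part by Cauchy–Schwarz and use $\cosh x\le e^{x^2/2}$. We obtain

$$\mathbb E_\varepsilon\int ff'\,d\gamma\le\exp\big(b_0+1_A^\top B1_A+4|B1_A|^2+C|B|^2\big)\le1+C(\Phi+\Phi').$$

The expectation under the square root in (9) is therefore at most $CD$. This proves (a).

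(b) Let $n_1,n_2$ count the copies of patterns 1 and 2 in $S$. Splitting $\deg_A(v)$ according to the layer of the anchor gives

$$\sum_v\deg_A(v)^2\le4(n_1+n_2+|S|).\tag{10}$$

Suppose that $D\not\to0$. Along a subsequence, either $e(A)\ge cN$, or $n_1\ge cN^2$, or $n_2\ge cN^2$, or $S$ has $cN^2$ edges in one fixed matrix. In the last case, two applications of Cauchy–Schwarz give at least $c^4N^4$ closed walks of length four, of which only $O(N^3)$ are degenerate. In every case, some pattern with $n$ edges has at least $c'N^n$ copies.

Give all edges independent uniform signs, and let $\chi_H$ be their product over $H$. The reference law in the definition of $\operatorname{dist}$ is invariant under these sign changes. Hence $\mathrm{TV}(T,T')\le2\operatorname{dist}(S,A)$, and Lemma 3 shows that $\operatorname{dist}(S,A)\not\to0$.

Finally, suppose that $D\to\infty$. Since $|S|\le LN^2$, (10) shows that every subsequence has a further subsequence on which $|\mathcal H|/N^n\to\infty$ for one of the patterns 0–2. There $T\to\kappa\ne0$ in probability. Under the reference law, the $Y_H$ are centered and orthogonal given the outer weights, so $\mathbb E[T^21_\Omega]\le CN^n/|\mathcal H|\to0$. The statistic $T$ thus separates the two laws. ∎

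A *sub-network of width $k$* consists of the first $k$ neurons of each layer. Denote the readings of its weights by $U^{[k]},G_2^{[k]},\dots,G_L^{[k]},a^{[k]}$. We call blocks *asymptotically independent* if the total variation distance between their joint law and the product of their marginals tends to zero.

**Corollary 1.** *Assume Assumptions 1 and 2, let the run be generic, and let $\tau\ge0$.*

*(i) For $L=2$, the block $G_2^{[k]}$ is asymptotically independent of $(U^{[k]},a^{[k]})$ if and only if $k=o(N^{1/2})$.*

*(ii) For $L\ge2$, the blocks $U^{[k]},G_2^{[k]},\dots,G_L^{[k]}$ are asymptotically independent if and only if $k=o(N^{2/3})$. For $L\ge3$, this remains true with $(U^{[k]},a^{[k]})$ in place of $U^{[k]}$.*

*(iii) For $L\ge3$, the blocks $G_2^{[k]},\dots,G_L^{[k]}$ are asymptotically independent if and only if $k=o(N)$.*

*Proof.* In the three cases, $D$ has order $k^2/N$, $k^3/N^2$ and $k^2/N^2$. The maximum degree is at most $2k$. Theorem 3.1(a) gives sufficiency, because a law close to a product law is also close to the product of its own marginals.

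For necessity, pass to a subsequence on which $k$ is at least a constant times the threshold. Use pattern 0 in (i), pattern 1 in (ii), and pattern 4 with $\ell=2$ in (iii). The numbers of copies have order $k^2$, $k^3$ and $k^4$, so $|\mathcal H|\ge cN^n$.

Multiply the columns of one block by independent uniform signs, leaving the other blocks alone. Use $G_2^{[k]}$ in (i) and (ii), and $G_3^{[k]}$ in (iii). By flip symmetry this preserves the product of the marginals. It turns $T$ into a statistic $T'$ as in Lemma 3. Asymptotic independence would force $\mathrm{TV}(T,T')\to0$, contradicting that lemma. ∎

We now turn to the regime of [13, 14], in which the step size vanishes and the number of steps diverges. The next theorem needs no infinite width limit.

**Assumption 3.** The examples satisfy $|x_t|,|y_t|\le1$. All layers use steps $s_t\ge0$ with $\sum_{t<K}s_t\le T_0$. The examples, the steps and $K$ may depend on $N$.

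By *clipped SGD* we mean (1) with $\delta_\ell=\sigma'(z_\ell)\circ\lambda\tanh(g_\ell/\lambda)$ for $\ell<L$, where $\lambda>0$ is fixed. It has the same symmetries as SGD.

**Theorem 3.2.** *Assume Assumptions 1 and 3, and let $\tau>0$. There is $C=C(T_0,L,d,\sigma,\tau,\lambda)$, independent of $K$, such that the following hold.*

*(a) With or without clipping, $\operatorname{dist}(S,A)\le C\sqrt{|S|/N}$ for all $S$ and $A$.*

*(b) With clipping, the readings of Corollary 1(ii) satisfy $\operatorname{dist}(S,A)\le C\sqrt{k^3/N^2}$ for $k\ge\sqrt N$.*

*(c) With clipping, the readings of Corollary 1(iii) satisfy $\operatorname{dist}(S,\emptyset)\le C\sqrt{k/N}$.*

*Proof.* Write $\mathrm{KL}(X\mid\Xi)=\mathbb E\,\mathrm{KL}(\operatorname{law}(X\mid\Xi)\,\|\,\gamma)$, and write $I$ for mutual information. We use the following standard facts; see [8].

- The chain rule gives $\mathrm{KL}(X,X'\mid\Xi)=\mathrm{KL}(X\mid\Xi)+\mathrm{KL}(X'\mid X,\Xi)$.
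- Further conditioning gives $\mathrm{KL}(X\mid\Xi,\Xi')=\mathrm{KL}(X\mid\Xi)+I(X;\Xi'\mid\Xi)$.
- If $Z\sim\gamma$ is independent of $(b,X,\Xi)$, then both $\mathrm{KL}(b+Z\mid\Xi)$ and $I(X;b+Z\mid\Xi)$ are at most $\mathbb E|b|^2/2$.
- The Gaussian log-Sobolev inequality states that $\mathrm{KL}(f\gamma\,\|\,\gamma)\le\frac12\int|\nabla\log f|^2f\,d\gamma$.

We also need a form of Shearer's inequality. Suppose that $X$ is indexed by all edges, that the law of $(X,\Xi)$ is invariant under relabelling, and that $S$ contains at most a fraction $\alpha$ of each matrix. Then

$$\mathrm{KL}(X_S\mid\Xi)\le\alpha\,\mathrm{KL}(X\mid\Xi).\tag{11}$$

Indeed, the first two facts bound the left side by $\sum_{e\in S}\mathrm{KL}(X_e\mid X_{<e},\Xi)$ for a fixed ordering of all edges. Now average over relabellings of $S$.

Let $G_0$ denote all initial hidden weights, and let $\Delta$ be their total update. Put $V=\Delta/\tau+Z$, with independent standard Gaussian noise $Z$ on every edge. Then $Y=(G_0+\tau V)_S$. It suffices to compare $(G_0,V)_S$ with a standard Gaussian vector independent of $O$.

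(a) Gronwall's inequality bounds $\|a_t\|_\infty$ and $|y_t-\hat y_t|$ by $C$. Work downward from layer $L$, using (1) and the boundedness of $h$. This bounds each $|\delta_{\ell,t}|/\sqrt N$ by a fixed polynomial in $\max_\ell\|G_{\ell,0}\|_{\rm op}/\sqrt N$. That maximum has bounded moments, so $\mathbb E|\theta_K-\theta_0|^2\le CN$.

Let $\Xi$ consist of the readings of all outer weights. Independence at initialization gives $I(G_0;\Xi)\le I(G_0;\Xi\mid U_0,a_0)$. Hence

$$\mathrm{KL}(G_0,V\mid\Xi)=I(G_0;\Xi)+\mathrm{KL}(V\mid G_0,\Xi)\le\frac{\mathbb E|\theta_K-\theta_0|^2}{2\tau^2}\le CN.$$

Apply (11) with $\alpha=|S|/N^2$, and then Pinsker's inequality.

For (b) and (c), compute all updates from a modified run, in which each $G_{\ell,0}$ is first replaced by its nearest point in $\{\|G\|_{\rm op}\le3\sqrt N\}$. This projection is 1-Lipschitz and commutes with the symmetries. It changes the run with probability at most $Le^{-N/2}$.

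Along the modified run, the entries of $a,h,\delta$ are bounded and $\|G_{\ell,t}\|_{\rm op}\le C\sqrt N$. On this region $z,h,g,\delta$ are $C$-Lipschitz in $\theta$, and $\hat y$ is $C/\sqrt N$-Lipschitz. So step $t$ is $(1+Cs_t)$-Lipschitz. Consequently $\theta_t$, $h_{\ell,t}$ and $\delta_{\ell,t}$ are $C$-Lipschitz functions of $\theta_0$. Put $X=(G_0)_S$.

(c) Take two runs that share $X$ and have otherwise independent initial weights. The $\chi^2$ divergence of $(X,V_S)$ from $\gamma$ equals $\mathbb E\exp(\Delta_S\cdot\Delta_S'/\tau^2)-1$. With inner products restricted to the sub-network,

$$\Delta_S\cdot\Delta'_S=\frac1N\sum_{\ell,t,t'}r_tr'_{t'}\,(\delta_{\ell,t}\cdot\delta'_{\ell,t'})(h_{\ell-1,t}\cdot h'_{\ell-1,t'}).$$

Since $|r_t|,|r'_t|\le Cs_t$, this is at most $C/N$ times a deterministic convex combination of the squares $\vartheta^2$ of these inner products.

Write the uniform variables as Lipschitz images of Gaussians. Each $\vartheta$ is then a $C\sqrt k$-Lipschitz function of independent standard Gaussians. Flipping every neuron of the second run preserves its hidden weights, including $X$, and reverses $\vartheta$. So $\mathbb E\vartheta=0$, and Gaussian concentration gives $\mathbb P(|\vartheta|>x)\le2e^{-x^2/(Ck)}$.

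By Jensen's inequality, the divergence is at most $Ck/N$ when $k\le cN$. For larger $k$ the claim is trivial.

(b) We may assume that $k\le N/2$. Write $O=\theta_{K,A}+\tau Z_A$, and put $\Psi=Z_A\cdot\theta_{K,A}$ and $\mathcal O=(O,X,V_S)$.

The logarithmic gradient of the density of $X$ given $O$ is $\mathbb E[\nabla_X\Psi\mid X,O]/\tau$, where $Z_A$ is held fixed in the derivative. That of $V_S$ given $(X,O)$ is $\mathbb E[\Delta_S\mid\mathcal O]/\tau$. The log-Sobolev and Jensen inequalities yield

$$\mathrm{KL}(X,V_S\mid O)\le\frac1{2\tau^2}\Big(\mathbb E\big|\mathbb E[\nabla_X\Psi\mid\mathcal O]\big|^2+\mathbb E\big|\mathbb E[\Delta_S\mid\mathcal O]\big|^2\Big).\tag{12}$$

When the projection is inactive, $\Psi$ depends on $G_{\ell,0}$ only through $p_{\ell,t}$ and $q_{\ell-1,t}$. Perturbing either product by a vector $v$ changes update $t$, and hence the final weights, by at most $Cs_t|v|$. The chain rule therefore gives

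$$\nabla_{G_{\ell,0}}\Psi=N^{-1/2}\sum_ts_t\big(\alpha_{\ell,t}h_{\ell-1,t}^\top+\delta_{\ell,t}\beta_{\ell-1,t}^\top\big),\qquad|\alpha_{\ell,t}|,|\beta_{\ell-1,t}|\le C|Z_A|.\tag{13}$$

Set $\alpha=\beta=0$ when the projection is active. Since $|\nabla_X\Psi|\le C|Z_A|$ almost everywhere, that event contributes at most $Cke^{-N/2}$ to (12). The following lemma controls the rank one terms.

**Lemma 5.** *Let layer $\ell$ have no anchors, and let $b$ be $h_{\ell,t}$ or $\delta_{\ell,t}$. Let $v\in\mathbb R^k$ be a function of $(\theta_0,Z_A)$ that is invariant under relabellings and flips in layer $\ell$, with $|v|\le C(\sqrt k+|Z_A|)$. Then*
$$\sum_{i\le k}\mathbb E\big|\mathbb E[b(i)v\mid\mathcal O]\big|^2\le Ck^3/N.$$

*Proof.* Rescale so that $|b(i)|\le1$. Using fresh randomness, draw signs $\omega_1,\dots,\omega_N$ that are conditionally independent with means $b(i)$. Let $\hat v$ be $v$ plus independent standard Gaussian noise.

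For each of the $N$ neurons $i$ in layer $\ell$, let $R_i$ list $(G_0,V)$ on the edges joining $i$ to the sub-network. Let $S^+$ be the union of these edges with $S$. Let $\Xi$ consist of $O$, $\hat v$, and $(G_0,V)$ on the edges of $S$ that avoid layer $\ell$.

By (11), $\mathrm{KL}((G_0)_{S^+}\mid\omega)\le(k/N)\,I(G_0;\omega)\le k\log2$. Conditioning also on $O$ and $\hat v$ adds at most
$$\mathbb E|\theta_{K,A}|^2/(2\tau^2)+\mathbb E|v|^2/2\le Ck.$$
Including $V_{S^+}$ adds at most $\mathbb E|\Delta_{S^+}|^2/(2\tau^2)\le Ck$. Thus

$$\sum_{i\le N}\mathrm{KL}(R_i\mid R_{<i},\Xi,\omega)\le\mathrm{KL}\big((G_0,V)_{S^+}\mid O,\hat v,\omega\big)\le Ck.$$

The summands are nondecreasing in $i$, by relabelling and because conditioning increases KL. So the $k$th summand is at most $Ck/N$, and it bounds $I(\omega_k;R_k\mid R_{<k},\Xi)$.

Flipping neuron $k$ shows that $\omega_k$ is uniform given $(R_{<k},\Xi)$. Put
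$$\pi=\mathbb E[\omega_k\mid R_{\le k},\Xi]=\mathbb E[\omega_k\mid\mathcal O,\hat v].$$
Pinsker's inequality gives $\mathbb E\pi^2\le Ck/N$. Moreover,
$$\mathbb E[b(k)v\mid\mathcal O]=\mathbb E[\omega_k\hat v\mid\mathcal O]=\mathbb E[\pi\hat v\mid\mathcal O].$$
By Gaussian tail bounds, its mean square is at most

$$Ck\,\mathbb E\pi^2+\mathbb E\big[|\hat v|^2;\ |\hat v|^2>Ck\big]\le Ck^2/N+Ce^{-k}.$$

Since $k\ge\sqrt N$, the last term is absorbed. Relabelling gives the same bound for every $i\le k$. ∎

No two layers with anchors are adjacent, so Lemma 5 applies to every rank one term of $\Delta_S$. It also applies to each term of (13) whose factor $h$ or $\delta$ lies in a layer without anchors.

In each remaining term, the factor $\alpha$ or $\beta$ lies in a layer without anchors. By relabelling, its first $k$ coordinates have total mean square at most $C(k/N)\mathbb E|Z_A|^2\le Ck^2/N$. The other factor has bounded entries, so the block again has mean square at most $Ck^3/N$.

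Minkowski's inequality, the prefactor $N^{-1/2}$ and $\sum_ts_t\le T_0$ now bound (12) by $Ck^3/N^2$. Pinsker's inequality completes the proof. ∎

### 3.3 Centered Isotropic Gaussians

The running example of [13, 14] has uniform labels $y=\pm1$, and centered isotropic Gaussian inputs whose variance depends on the label. Take $\sigma=\tanh$ and positive step sizes with $\sum_ts_{L+1,t}<1/8$. The steps in the other layers may be arbitrarily large.

By induction, the limiting outputs satisfy
$$|\hat y_t|\le\mathbb E|a_t|\le\tfrac12+4\sum_{t'<t}s_{L+1,t'}<1.$$
Assumption 2 therefore holds for almost every sample. By Proposition 3.1(a), Corollary 1 applies for almost every such choice of step sizes. In particular, the incoming weights of the two hidden layers of a three layer network are asymptotically independent on a sub-network precisely when its width is $o(N^{2/3})$.

## 4 Implications for Applied Work

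Taking $A=\emptyset$ in Theorem 3.1 shows that any $o(N^2)$ hidden weights, read at finite precision, have asymptotically the same law for any two training sets satisfying Assumption 2. No statistic of these weights can identify the task or measure how well it was learned. Likewise, copying hidden blocks of width $o(N)$ into a smaller network is asymptotically equivalent to initializing those blocks afresh. On the other hand, a test that finds independence on a small sub-network does not establish it for the whole network. For generic runs, the full layers are dependent.

The results have the following limits.

- Necessity is proved for a fixed number of generic steps.
- The bounds that are uniform in $K$ require $\tau>0$, and parts (b) and (c) of Theorem 3.2 also require clipping.
- The weights to be read are chosen in advance, and the outer weights are treated as one block.
- Oddness of $\sigma$ is used throughout, except in Theorem 3.2(a). We make no claim that the thresholds are the same for ReLU.
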